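# Best Uniform Approximation by Continuous Quasi-Convex and Convex Functions: Existence and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a convex body in $R^n$ and let $S_m$ be the union of its faces of dimension at most $m$. We prove that every continuous function on $S$ has a best uniform approximation by continuous quasi-convex functions if and only if $S_m$ is closed for all $m\ge 1$. An explicit formula then selects such an approximation with the optimal Lipschitz constant 2, even when greatest quasi-convex minorants are discontinuous. For continuous convex functions, a Lipschitzian selection exists if and only if $S_m$ is closed for all $m\ge 0$. Mere existence is characterized by a strictly weaker condition, which is equivalent to the former one when $S$ is semialgebraic. Existence holds for all continuous functions on all convex bodies in $R^n$ exactly when $n\le3$ in the quasi-convex problem, and exactly when $n\le 2$ in the convex problem.

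## 1. Introduction

Ubhaya [11] showed that a bounded function $f$ on a convex set has a best uniform quasi-convex (convex) approximation, obtained by adding a constant to its greatest quasi-convex (convex) minorant $\bar f$. He also showed that this choice depends on $f$ with Lipschitz constant 2. In three or more variables, however, $\bar f$ may be discontinuous although $f$ is continuous. We ask whether some other best approximation is then continuous, and whether it can be chosen in a Lipschitzian way. We determine the compact domains on which this is always possible. The two problems, which have the same answer in [11], now have different answers.

Let $S\subset R^n$, $n\geq1$, be a convex body, i.e., a compact convex set with nonempty interior. Let $X$ be the space of continuous real functions on $S$ with the uniform norm. A function $g$ is quasi-convex if all the sets $\{g\le\alpha\}$ are convex. According to the problem, $K$ denotes the quasi-convex or the convex members of $X$. Put
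$$\Delta(f)=\inf\{\|f-g\|:g\in K\}.$$
We call $K$ *proximinal* if the infimum is attained for every $f\in X$. A *selection operator* is a map $T:X\to K$ with $\|f-T(f)\|=\Delta(f)$ for all $f$. As in [11], $C(T)$ is its least Lipschitz constant, and a Lipschitzian $T$ is *optimal* if no selection operator has a smaller constant.

Let $F(s)$ be the face of $S$ having $s$ in its relative interior. The $m$-skeleton of $S$ is
$$S_m=\{s\in S:\dim F(s)\le m\}.$$
Thus $S_0$ is the set of extreme points. An *edge* is a face of dimension one. The body $S$ is *stable* if all its skeletons are closed. The standard unstable body is the double cone
$$A=\operatorname{co}\big(\{(x,y,0):x^2+(y-1)^2=1\}\cup\{(0,0,\pm1)\}\big).\tag{1.1}$$
The origin is the midpoint of an edge of $A$, and all other points of the circle are extreme. For $f(x,y,t)=-t^2$, both minorants equal $-1$ at the origin and $0$ on the rest of the circle.

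In Section 3 we show that the quasi-convex cone is proximinal exactly when $S_1,S_2,\dots$ are closed; no condition on $S_0$ is needed. We also give one formula that defines an optimal Lipschitzian selection operator on every such body. In Section 4 we show that the convex cone is proximinal exactly when these skeletons are closed and no edge is *bent*, in a sense defined there. It has a Lipschitzian selection operator exactly when $S$ is stable. In Section 5 we prove that these two conditions agree for semialgebraic bodies, and we give a body in $R^3$ for which they differ. The common geometric tools are in Section 2.

The closest earlier results concern continuity of the minorant. By Vesterstrøm [14], Lima [5], and O'Brien [6], the convex minorants of all continuous functions are continuous if and only if the midpoint map $S\times S\to S$ is open. Papadopoulou [7] proved that this is equivalent to closedness of all skeletons. Together with [11], this already gives a selection operator for the convex problem on stable bodies. Ubhaya considered continuous functions in [12], which gives sufficient conditions for Lipschitzian selections, and in [13], which treats the quasi-convex cone. We have not been able to consult the texts of these two papers. To our knowledge, their existence results for the two cones concern special domains such as polytopes, and neither the necessary conditions below nor existence on an unstable body has been established before. Continuous extension problems for the two cones are studied by Bucicovschi and Lebl [2] and by De Bernardi and Veselý [3]. Our counterexamples force a jump by conditions imposed along a sequence of segments or half-spaces. That device also occurs in [2, Example 5.4] and [3, Theorem 3.2].

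## 2. Preliminaries

Sets such as $\{\ell\ge0\}$ are subsets of $S$, and compact sets converge in the Hausdorff metric. We write $u^+=\max\{u,0\}$. A *cap* is a nonempty set $\{\ell\ge0\}$ with $\ell$ affine. The larger cap $\{\ell\ge -c\}$ depends continuously on $c\ge0$.

In the convex problem, for $f\in X$, the convex hull of the graph of $f$ is compact. Hence $\bar f$ is lower semicontinuous, it is the supremum of the affine minorants of $f$, and
$$\bar f(s)=\min\Big\{\sum\lambda_if(p_i): s=\sum\lambda_ip_i\Big\},\tag{2.1}$$
where the minimum is over convex combinations of $n+2$ points of $S$ [8].

**Proposition 2.1.** *Let $f\in X$. In the quasi-convex problem,*
$$\bar f(s)=\sup\{\min\nolimits_H f: H\text{ is a cap},\ s\in H\}.\tag{2.2}$$
*In both problems, $\Delta(f)=\frac12\|f-\bar f\|$.*

*Proof.* The function equal to $\min_Hf$ on a cap $H$ and to $\min_Sf$ elsewhere is a quasi-convex minorant. This gives one inequality in (2.2). If $\alpha<\bar f(s)$, then $s$ lies outside the compact set $\operatorname{co}\{f\le\alpha\}$. Hence there is an affine $\ell$ with $\ell(s)=1$ and $f>\alpha$ on $\{\ell\ge0\}$, which gives the other inequality. Moreover, a suitable continuous nondecreasing function of $\ell$ is a minorant of $f$ whose value at $s$ is at least $\alpha$.

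Thus in both problems $\bar f$ is the supremum of the minorants of $f$ that lie in $K$. Let $c=\frac12\|f-\bar f\|$ and $\varepsilon>0$. By compactness, the maximum $g$ of finitely many of them satisfies $f-2c-\varepsilon<g\le f$. It follows that $\Delta(f)\le c$. The reverse inequality is in [11, Proposition 2.1]. ∎

The best approximations from $K$ are therefore just the continuous ones among the best approximations in the sense of [11]. We shall use the following two facts repeatedly.

**(E)** If $f\in X$ and $\phi\le f\le\phi+2$, where $\phi$ is quasi-convex (convex) but possibly discontinuous, then $\Delta(f)\le1$. Hence every best approximation $g$ satisfies $f-1\le g\le f+1$.

**(I)** Let $L\le U$ be real functions on $S$, with $L$ upper and $U$ lower semicontinuous. Then some $f\in X$ satisfies $L\le f\le U$ (see [10]). On a closed set $Z$ we may prescribe $f$ to be any continuous function between $L$ and $U$. To see this, replace both bounds on $Z$ by that function.

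We call a nonempty compact convex set $P\subset S$ *regular* if $S\setminus P$ is convex, and *irregular* otherwise. Caps and nonempty faces are regular. A *limit cap* is a limit of caps. The limit caps form a compact metric space.

**Lemma 2.1.** *A regular set $P$ is the limit of caps which are neighborhoods of $P$ in $S$.*

*Proof.* For $\varepsilon>0$, the convex hull of $\{s\in S:\operatorname{dist}(s,P)\ge\varepsilon\}$ is compact and misses $P$. Take an affine function which is negative on this hull and positive on $P$. ∎

A function $\psi:S\to[-\infty,\infty)$, not identically $-\infty$, is a *limit function* if there are affine functions $\ell_k$ such that

(i) $\limsup\ell_k(s_k)\le\psi(s)$ whenever $s_k\to s$ in $S$;

(ii) every $s\in S$ has a *recovery sequence*, i.e., a sequence $s_k\to s$ in $S$ with $\ell_k(s_k)\to\psi(s)$.

This is hypo-convergence, and we write $\ell_k\to\psi$. The following facts are standard [9, Chapter 7]. Convergence passes to subsequences. If the numbers $\max_S\ell_k$ are bounded, then a subsequence converges to a limit function. A limit function is upper semicontinuous and concave, so its *domain* $\{\psi>-\infty\}$ is convex.

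We may add an affine function to a limit function, or multiply it by a positive number. If $\ell_k\to\psi\le u$ with $u\in X$, then (i) gives
$$\limsup_k\ \max_S(\ell_k-u)\le0.\tag{2.3}$$
We call $\psi$ *nonconvex* if
$$\psi(x)>\lambda\psi(a)+(1-\lambda)\psi(b),\qquad x=\lambda a+(1-\lambda)b,\tag{2.4}$$
for some $a,b\in S$ and $0<\lambda<1$, where the right side may be $-\infty$. Otherwise $\psi$ is *convex*. If $\psi$ is convex and $\psi\le u\in X$, then $\max\{\psi,\min_S u\}$ is a convex minorant of $u$, and so $\psi\le\bar u$.

The next lemma is a local form of Papadopoulou's theorem [7]. We include a proof because only one skeleton is assumed closed.

**Lemma 2.2.** *Let $x\in S$ and $d=\dim F(x)\ge1$, and suppose that $S_{d-1}$ is closed. Let $0<\lambda<1$, and let $a=x+(1-\lambda)v$ and $b=x-\lambda v$ lie in the relative interior of $F(x)$. If $x_k\to x$ in $S$, then along a subsequence there are $v_k\to v$ with*
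$$x_k+(1-\lambda)v_k\in S,\qquad x_k-\lambda v_k\in S.$$

*Proof.* Let $V$ be the linear space parallel to $F(x)$. The segment $[a,b]$ has positive distance $2\rho$ from $S_{d-1}$.

Suppose first that $x_k\in S_d$. Then $\dim F(x_k)=d$ for large $k$, and we may assume that the linear spaces $V_k$ parallel to $F(x_k)$ converge to a space $V'$. The relative boundary of $F(x_k)$ lies in $S_{d-1}$. So for large $k$ this face contains the ball of radius $\rho$ about $x_k$ in $x_k+V_k$. The limit of these balls lies in $S$ and has center $x$, so it lies in $F(x)$. Hence $V'=V$. Let $v_k$ be the orthogonal projection of $v$ on $V_k$. For large $k$ the segment $[x_k-\lambda v_k,\,x_k+(1-\lambda)v_k]$ misses $S_{d-1}$, and therefore lies in $F(x_k)$.

In general, the extreme points of $S\cap(x_k+V^\perp)$ belong to $S_d$, because a subspace of dimension greater than $d$ meets $V^\perp$ nontrivially. Write $x_k=\sum_{i=0}^n\mu_{ki}w_{ki}$ as a convex combination of such points. We may assume that $\mu_{ki}\to\mu_i$ and $w_{ki}\to w_i$. If $\mu_i>0$, then $w_i\in F(x)\cap(x+V^\perp)=\{x\}$, and the first case supplies vectors $v_{ki}\to v$ for the sequence $w_{ki}$. If $\mu_i=0$, put $v_{ki}=0$. Then $v_k=\sum_i\mu_{ki}v_{ki}$ has the required properties. ∎

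**Proposition 2.2.**

(a) *Every irregular limit cap lies in the domain of a nonconvex limit function.*

(b) *If $m\geq0$ and $S_m$ is not closed, then there is an irregular limit cap of dimension greater than $m$.*

(c) *If $S_m$ is closed for all $m\ge1$, then the domain of each nonconvex limit function lies in an edge, and so does each irregular limit cap. If $S$ is stable, then every limit function is convex.*

*Proof.* (a) Let $\{\ell_k\ge0\}\to P$. After enlarging the caps slightly and normalizing, we may assume that $\max_S\ell_k=1$ and $\ell_k\to\psi$. Then $\psi\ge0$ on $P$, $\psi\le0$ off $P$, and $\psi(z)=1$ for some $z$. Take $a,b\in S\setminus P$ and $x\in P\cap(a,b)$. For small $t>0$, the map $s\mapsto(1-t)s+tz$ sends $a,b$ to points outside $P$, and sends $x$ to a point where $\psi\ge t$. Hence $\psi$ is nonconvex.

(b) Let $x_k\in S_m$ tend to $x\notin S_m$. We may assume that $F(x_k)\to L$. By Lemma 2.1, $L$ is a limit cap. It contains $x$ and has dimension at most $m$.

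Choose caps $\{\ell_k\ge0\}\to L$. For each $k$, the caps $\{\ell_k\ge-c\}$, $c\ge0$, form a compact connected subset of the space of limit caps. A subsequence of these subsets converges to a compact connected set $\Gamma$. Both $L$ and $S$ belong to $\Gamma$, and every member of $\Gamma$ contains $x$.

The members of dimension at most $m$ form a nonempty closed proper subset of $\Gamma$. So one of them, $P_0$, is a limit of members $P$ of dimension greater than $m$. As $\dim F(x)>m$, there are $a,b\in F(x)\setminus P_0$ with midpoint $x$. A member $P$ close enough to $P_0$ omits $a$ and $b$, and is therefore irregular.

(c) Let $\ell_k\to\psi$ and suppose that (2.4) holds. Let $z$ belong to the domain of $\psi$. By concavity and upper semicontinuity, (2.4) persists when $x,a,b$ are moved by $s\mapsto(1-t)s+tz$ with $t>0$ small.

Taking $z=x$, we may assume that $a,b$ lie in the relative interior of $F(x)$. Put $d=\dim F(x)$. If $S_{d-1}$ were closed, then Lemma 2.2, applied to a recovery sequence for $x$, would contradict (2.4) by (i). This proves the assertion about stable bodies. Under the weaker hypothesis it shows that (2.4) can hold only when $F(x)$ is an edge.

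If the domain contained a point $z$ off this edge, the motion above would give (2.4) at a relatively interior point of the nondegenerate triangle $abz$. The face of such a point has dimension at least two, a contradiction. The assertion about limit caps follows from (a). ∎

**Proposition 2.3.** *In both problems, every Lipschitzian selection operator $T$ has $C(T)\ge2$.*

*Proof.* For an interval $I$ this is shown in the proofs of [11, Theorems 3.2 and 4.1], where the test functions are continuous. Choose an affine map $t$ of $S$ onto $I$ and an affine map $\sigma:I\to S$ with $t\circ\sigma$ the identity. Composition with these maps preserves quasi-convexity (convexity) and does not increase norms. Hence $h\mapsto T(h\circ t)\circ\sigma$ is a selection operator for $I$ with constant at most $C(T)$. ∎

## 3. Approximation by Continuous Quasi-Convex Functions

By (2.2), the approximation $\bar f+\Delta(f)$ of [11] assigns to each cap the highest level that the error bound permits. We lower that level whenever it is higher than the cap requires. For $f\in X$ and a nonempty compact set $P\subset S$, put
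$$w_f(P)=\min\{\min\nolimits_Pf+\Delta(f),\ \max\nolimits_Pf-\Delta(f)\},$$
and define
$$T(f)(s)=\sup\{w_f(H):H\text{ is a cap},\ s\in H\}.\tag{3.1}$$

**Theorem 3.1.** *Let $S$ be a convex body and let $K$ be the cone of continuous quasi-convex functions. The following are equivalent.*

(a) *$K$ is proximinal.*

(b) *$S_m$ is closed for every $m\ge1$.*

(c) *The function (3.1) is continuous for every $f\in X$.*

*When these conditions hold, $T$ is an optimal Lipschitzian selection operator and $C(T)=2$.*

*Proof.* Write $g=T(f)$, $w=w_f$, and $\Delta=\Delta(f)$. The set $\{g\le\alpha\}$ is the intersection of the convex sets $S\setminus H$ with $w(H)>\alpha$, so $g$ is quasi-convex. Clearly $g\le f+\Delta$, and Proposition 2.1 gives
$$g\ge\min\{\bar f+\Delta,\ f-\Delta\}=f-\Delta.$$
Each of $\min_Hf$, $\max_Hf$, and $\Delta(f)$ is nonexpansive in $f$. Hence $\|T(f)-T(h)\|\le2\|f-h\|$. Thus (c) implies (a) and, by Proposition 2.3, the last assertion.

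*(b) implies (c).* The function $w$ is continuous in the Hausdorff metric. Lemma 2.1 therefore shows that
$$\text{if $P$ is regular and $w(P)>\alpha$, then $g>\alpha$ on a neighborhood of $P$.}\tag{3.2}$$
Applying this to caps, we see that $g$ is lower semicontinuous.

Now let $s_k\to s$ and $g(s_k)\to\alpha$. Choose caps $H_k\ni s_k$ with $w(H_k)\to\alpha$. A subsequence tends to a limit cap $P\ni s$ with $w(P)=\alpha$. To prove $g(s)\ge\alpha$, it suffices by (3.2) to find a regular set $P'\supset P$ with $w(P')\ge w(P)$.

If $P$ is regular, take $P'=P$. Otherwise $P$ lies in an edge $E$, by Proposition 2.2(c). Let $y$ be a maximum point of $f$ on $P$. By quasi-convexity, $g\ge g(y)$ on at least one of the two closed segments joining $y$ to the ends of $E$. Call this segment $J$. On $J$ we have
$$f+\Delta\ge g\ge g(y)\ge f(y)-\Delta\ge w(P).$$
Hence $P'=P\cup J$ satisfies $w(P')\ge w(P)$. The set $P'$ is a subsegment of the face $E$ containing one of its ends, so it is regular.

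*(a) implies (b).* Suppose that (b) fails. By Proposition 2.2(b) there is an irregular limit cap $P$ with $\dim P\ge2$. Choose $a,b\in S\setminus P$, a point $x\in P\cap(a,b)$, and a point $z\in P$ off the line $ab$. Put $y=(x+z)/2$.

Let $H_k=\{\ell_k\ge0\}\to P$. We may assume that $H_k$ has interior, that $|\nabla\ell_k|=1$, and that the coefficients of $\ell_k$ converge to those of an affine function $\ell$. If $\ell$ were positive somewhere on $S$, then $P$ would be the cap $\{\ell\ge0\}$, which is regular. Therefore $\ell\le0$ on $S$, $\ell=0$ on $P$, and $\ell<0$ on $\operatorname{int}S$.

Choose $x_k,z_k\in\operatorname{int}H_k$ tending to $x,z$. Each interior point of $S$ is eventually outside $H_k$, so we can also choose $q_k\in(\operatorname{int}S)\setminus H_k$ tending to $z$. Let $p_k$ be the zero of $\ell_k$ on $[q_k,z_k]$, and put
$$y_k=(p_k+x_k)/2,\qquad Q_k=\{\ell_k>\ell_k(y_k)/2\}.$$
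The points $p_k,y_k$ are interior to $S$ and tend to $z,y$. Also $y_k\in Q_k$ and $\overline{Q_k}\subset H_k\setminus\{p_k\}$. Passing to a subsequence, we may assume that $H_k$ contains none of the points $a,b,p_j,y_j$ with $j<k$. In particular, the points $a,b,y,z,p_k,y_k$ are all distinct.

Take an affine function $\mu$ with $\mu(a)=\mu(b)=-1$ and $\mu(z)=3$. Then $\mu(y)=1$, and we may assume that $\mu(p_k)>0$ for all $k$. Define $\phi_0=\mu/(\mu-\ell)$ where $\mu>0$, and $\phi_0=0$ elsewhere. We have $0\le\phi_0\le1$ and
$$\{\phi_0\le\beta\}=\{(1-\beta)\mu+\beta\ell\le0\},\qquad0\le\beta<1.$$
So $\phi_0$ is quasi-convex and lower semicontinuous. It vanishes near $a$ and $b$, and $\phi_0(y)=1$. At each $p_k$ it is continuous and less than 1.

Choose $\beta_k$ strictly increasing to 1 with $\beta_k\ge\phi_0(p_k)$, and set
$$\phi=\max\{\phi_0,\ \sup\nolimits_k\beta_{k+1}\mathbf 1_{Q_k}\}.$$
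This function is again quasi-convex and lower semicontinuous, with values in $[0,1]$. Let $\phi^*$ be its upper semicontinuous envelope. The set $P\cup\bigcup_{j\ge k}\overline{Q_j}$ is closed and omits $a,b,p_k$. Consequently
$$\phi^*(a)=\phi^*(b)=0,\qquad \phi^*(p_k)\le\beta_k.$$
By (I) there is an $f\in X$ with $\phi^*\le f\le\phi+2$ and
$$f(a)=f(b)=0,\quad f(p_k)=\beta_k,\quad f(z)=1,\quad f(y_k)=\beta_{k+1}+2,\quad f(y)=3.$$

Suppose that $g\in K$ is a best approximation to $f$. By (E),
$$g(p_k)\le\beta_k+1<\beta_{k+1}+1\le g(y_k).$$
Quasi-convexity forces $g(x_k)\ge\beta_{k+1}+1$, so $g(x)\ge2$ by continuity. But $g(x)\le\max\{g(a),g(b)\}\le1$. This contradiction shows that (a) fails. ∎

## 4. Approximation by Continuous Convex Functions

We call an edge $E$ *bent* if some limit function has its domain in $E$ and is not affine on that domain. Informally, a suitable magnification of the boundary near $E$ then shows curvature in the direction of $E$. The main results of this section are the following.

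**Theorem 4.1.** *The cone $K$ of continuous convex functions on a convex body $S$ is proximinal if and only if $S_m$ is closed for every $m\ge1$ and no edge of $S$ is bent.*

**Theorem 4.2.** *The cone $K$ of continuous convex functions on a convex body $S$ has a selection operator which is uniformly continuous on bounded sets if and only if $S$ is stable. In that case $f\mapsto\bar f+\Delta(f)$ is an optimal Lipschitzian selection operator, with constant 2.*

We need two lemmas. The first produces functions with no best approximation.

**Lemma 4.1.** *Let $\psi$ be a limit function which vanishes at two distinct points $p,q$. If $\psi^+$ is not convex, then $K$ is not proximinal.*

*Proof.* We may assume that $\psi\le1$. Choose $e=\lambda a+(1-\lambda)b$, $0<\lambda<1$, with
$$\psi(e)>\lambda\psi^+(a)+(1-\lambda)\psi^+(b).\tag{4.1}$$
By (I), take $u\in X$ with $\psi^+\le u\le1$ and $u=\psi^+$ at $a,b,p,q$. Let $\ell_k\to\psi$. By (2.3), after subtracting constants which tend to zero, we have $\ell_k\le u$. Then $\phi=\sup_k\ell_k^+$ is convex and lower semicontinuous, and $0\le\phi\le u$.

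Let $p_k,q_k,e_k$ be recovery sequences for $p,q,e$. Fix $0<\mu<1$ so that $y=\mu p+(1-\mu)q$ differs from $a$ and $b$. Put
$$c_k=\mu p_k+(1-\mu)q_k,\qquad \varepsilon_k=\mu(u-\ell_k)(p_k)+(1-\mu)(u-\ell_k)(q_k).$$
Then $0\le\varepsilon_k\to0$. Choose $t_k\in(0,1)$ with $t_k\to0$ and $\varepsilon_k/t_k\to0$, and let
$$y_k=(1-t_k)c_k+t_ke_k.$$
We have $y_k\to y$ and $\ell_k(y_k)\to0$. After discarding finitely many indices, the closed set $Z$ consisting of $a,b,p,q$ and all $p_k,q_k$ contains neither $y$ nor any $y_k$.

Let $L$ be the least function with $L\ge u$, $L(y)\ge2$, and $L(y_k)\ge\ell_k(y_k)+2$ for all $k$. It is upper semicontinuous, equals $u$ on $Z$, and does not exceed $\phi+2$. By (I) there is an $f\in X$ with $L\le f\le\phi+2$ and $f=u$ on $Z$.

Suppose that $g+1\in K$ is a best approximation to $f$. By (E), $f-2\le g\le f$. The convex function $g-\ell_k$ is therefore at most $\varepsilon_k$ at $c_k$ and at least 0 at $y_k$. Hence
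$$g(e_k)\ge\ell_k(e_k)-\varepsilon_k/t_k,$$
and continuity gives $g(e)\ge\psi(e)$. Since $g\le\psi^+$ at $a$ and $b$, this contradicts (4.1). ∎

The second lemma is the inductive step in the proof of existence. Fix $h\in X$, and call $u\in X$ *admissible* if $h<u$ and $h\le\bar u$ on $S$.

**Lemma 4.2.** *Suppose that $S_m$ is closed for all $m\ge1$ and that no edge is bent. If $u$ is admissible and $\eta>0$, then there is a $g\in K$ such that $g\le u$ and $\min\{u,g+\eta\}$ is admissible.*

*Proof.* For $M>0$ consider the usual Lipschitz regularization
$$g_M(s)=\min\{\bar u(z)+M|s-z|:z\in S\},\qquad s\in R^n.$$
It is convex and $M$-Lipschitzian in $s$, and continuous in $M$. On $S$ it increases to $\bar u$ as $M\to\infty$. By this monotonicity,
$$\liminf g_N(s_N)\ge\bar u(s)\quad\text{whenever } N\to\infty \text{ and } s_N\to s\text{ in }S.\tag{4.2}$$
Put $v_N=\min\{u,g_N+\eta\}$. By (4.2) and compactness, $h<v_N$ for all large integers $N$. It remains to show that $h\le\bar v_N$ for some such $N$.

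Suppose instead that for each large $N$ there is a $y_N\in S$ with $\bar v_N(y_N)<h(y_N)$. Since $g_N\le\bar v_N$ and $h\le\bar u$, there is an $M=M(N)>N$ with
$$\bar v_N(y_N)<g_M(y_N)<h(y_N).$$
Let $\ell_N$ be an affine function which supports $g_M$ on $R^n$ at $y_N$. Then $|\nabla\ell_N|\le M$ and $\ell_N\le u$ on $S$. However, $\ell_N$ is not a minorant of $v_N$. So for some $e_N\in S$,
$$\ell_N(e_N)>g_N(e_N)+\eta.\tag{4.3}$$

Let $z_N$ attain the minimum defining $g_M(y_N)$. Then $|z_N-y_N|=O(1/N)$ and
$$\ell_N(z_N)\ge g_M(y_N)-M|z_N-y_N|=\bar u(z_N).$$
By (2.1), write $z_N=\sum_i\lambda_{Ni}p_{Ni}$ with
$$\sum\nolimits_i\lambda_{Ni}u(p_{Ni})=\bar u(z_N)<h(y_N).$$
Since $\ell_N\le u$, it follows that $\ell_N(p_{Ni})=u(p_{Ni})$ whenever $\lambda_{Ni}>0$.

The numbers $\max_S\ell_N$ lie between $\min_S u$ and $\max_S u$. Pass to a subsequence along which
$$\ell_N\to\psi,\quad y_N\to y,\quad e_N\to e,\quad \lambda_{Ni}\to\lambda_i,\quad p_{Ni}\to p_i,$$
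and keep only the indices $i$ with $\lambda_i>0$. Then $\psi\le u$ and
$$y=\sum\lambda_ip_i,\qquad\psi(p_i)=u(p_i),\qquad\sum\lambda_iu(p_i)\le h(y).\tag{4.4}$$
By (4.2) and (4.3),
$$\psi(e)\ge\bar u(e)+\eta.\tag{4.5}$$
Thus $\psi$ is nonconvex. By Proposition 2.2(c), its domain $D$ lies in an edge. That edge is not bent, so $\psi$ is affine on $D$.

Now (4.4) gives $\psi(y)\le h(y)$. As $h(y)<u(y)$, none of the $p_i$ equals $y$, so $y$ lies strictly between two of them. The convex function $\bar u-\psi$ is nonpositive at these two points. It is nonnegative at $y$, because $h\le\bar u$. Hence it vanishes on the segment between the two points, and is therefore nonnegative on the whole interval $D$. This contradicts (4.5). ∎

*Proof of Theorem 4.1.* Assume the geometric condition, and let $f\in X\setminus K$. With $h=f-2\Delta(f)$, the function $u_1=f$ is admissible by Proposition 2.1. Lemma 4.2 yields successively functions $g_j\in K$ with $g_j\le u_j$ such that
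$$u_{j+1}=\min\{u_j,\ g_j+2^{-j}\}$$
is admissible. Since $g_{j-1}\le u_j$, we may replace $g_j$ by $\max\{g_j,g_{j-1}\}$ at the $j$th step. So we may assume that the sequence $g_j$ increases. For $i>j$ we then have
$$g_j\le g_i\le u_i\le u_{j+1}\le g_j+2^{-j}.$$
Hence $g_j$ and $u_j$ converge uniformly to the same function $g\in K$, and $h\le g\le f$. Thus $g+\Delta(f)$ is a best approximation.

Conversely, let $K$ be proximinal. Suppose that a limit function $\psi$ is not affine on its domain. Being concave, it lies strictly above one of its chords at some point. After subtracting an affine function, we have $\psi(p)=\psi(q)=0<\psi(e)$ with $e\in(p,q)$. This contradicts Lemma 4.1. Hence every limit function is affine on its domain, and no edge is bent.

Suppose next that $S_m$ is not closed for some $m\ge1$. Proposition 2.2(a,b) gives a nonconvex limit function $\psi$ whose domain $D$ has dimension at least two. We may assume that $\psi=0$ on $D$, so that $D$ is closed. By nonconvexity there is a segment $[a,b]\subset S$ with $a\notin D$ whose relative interior meets $D$. Let $e$ be the point of $D\cap[a,b]$ nearest to $a$.

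Choose $p,q\in D$ so that $p,q,e$ are affinely independent, and an affine $\ell$ with $\ell(p)=\ell(q)=0<\ell(e)$. Take $a'\in(a,e)$ and $b'\in(e,b)$ so near $e$ that $\ell$ is positive at both. The function $(\psi+\ell)^+$ is less than $\ell$ at $a'$, equal to $\ell$ at $e$, and at most $\ell$ at $b'$. So it is not convex. Lemma 4.1, applied to $\psi+\ell$, again gives a contradiction. ∎

*Proof of Theorem 4.2.* If $S$ is stable, then $\bar f$ is continuous for every $f\in X$, by the results of [5, 6, 7, 14] stated in Section 1. By [11, Theorem 4.1], $f\mapsto\bar f+\Delta(f)$ is then a selection operator with constant at most 2. It is optimal by Proposition 2.3.

Conversely, let $T$ be a selection operator on an unstable body. By Theorem 4.1, only $S_0$ fails to be closed, and no edge is bent. Proposition 2.2 gives a nonconvex limit function $\psi$ whose domain $D$ is a nondegenerate interval in an edge $E$. The function $\psi$ is affine on $D$, so $D$ is closed by upper semicontinuity. Also $D\ne E$, since otherwise $\psi$ would be convex.

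Take $z\in E\setminus D$, and let $e$ be the end of $D$ nearest to $z$. After adding an affine function, $\psi$ increases from 0 to 1 along $D$, with $\psi(e)=1$. Fix $0<r<1/3$, and let $p,y,q\in D$ be the points where $\psi$ equals $r,2r,3r$. By (I), choose $f\in X$ with
$$(\psi-3r)^+\le f\le2,\qquad f(p)=f(q)=f(z)=0,\qquad f(y)=2.$$
Since $e\in[p,z]$, (E) with $\phi=0$ gives $T(f)(e)\le1$.

Let $\ell_k\to\psi$, with recovery sequences $p_k,q_k,e_k$ for $p,q,e$. Define
$$y_k=\Big(1-\frac1k\Big)\frac{p_k+q_k}2+\frac{e_k}k,\qquad f_k=\min\{\max\{(1+2r)f,\ \ell_k^+\},\ \ell_k^++2\}.$$
Then $y_k\to y$ and $\ell_k(y_k)\to2r$. Using (2.3), we find for large $k$ that $f\le f_k\le f+4r$ and
$$f_k(p_k)=\ell_k(p_k),\qquad f_k(q_k)=\ell_k(q_k),\qquad f_k(y_k)=\ell_k(y_k)+2.$$
Apply (E) with $\phi=\ell_k^+$. The convex function $T(f_k)-1-\ell_k$ is nonpositive at $p_k,q_k$ and nonnegative at $y_k$. It is therefore nonnegative at $e_k$, and so $\liminf T(f_k)(e_k)\ge2$. Since $T(f)$ is continuous,
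$$\liminf_k\|T(f_k)-T(f)\|\ge1,\qquad\text{while}\qquad\|f_k-f\|\le4r.$$
These functions have norm at most 4, and $r$ is arbitrarily small. Hence $T$ is not uniformly continuous on bounded sets. ∎

## 5. Two Kinds of Unstable Domains

We now compare the conditions of Theorems 4.1 and 4.2. Let $E$ be an edge and let $t$ be an affine function which is not constant on $E$. We identify $E$ with the interval $t(E)$. The *profile* of an affine function $\ell$ is the concave function
$$W(\tau)=\max\{\ell(s):s\in S,\ t(s)=\tau\},\qquad\tau\in t(S).$$

**Lemma 5.1.** *Let $\ell_k\to\psi$, where the domain of $\psi$ lies in $E$, and let $W_k$ be the profile of $\ell_k$. Then $\limsup W_k\le\psi$ on $E$, and $W_k\to\psi$ pointwise on the interior of the domain, regarded as an interval.*

*Proof.* The first assertion follows from (i) and compactness, since $\psi=-\infty$ off $E$. Let $\tau'<\tau<\tau''$ lie in the domain. Join the $k$th terms of recovery sequences for $\tau'$ and $\tau''$ by a segment, and take its point with $t=\tau$. This shows that $\liminf W_k(\tau)$ is at least the value at $\tau$ of the chord of $\psi$ over $[\tau',\tau'']$. Now let $\tau',\tau''\to\tau$. ∎

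**Theorem 5.1.** *On a semialgebraic convex body $S$, the cone of continuous convex functions is proximinal if and only if $S$ is stable.*

*Proof.* By Theorems 4.1 and 4.2, it suffices to find a bent edge when $S_0$ is the only skeleton that is not closed. Let $x\in\overline{S_0}\setminus S_0$. Then $x\in S_1$, so $E=F(x)$ is an edge. Choose $t$ with $t(x)=0$ and $t(E)\supset[-1,1]$.

Apply Lemma 2.1 to extreme points near $x$. For each $0<\theta<1$ we obtain a cap $\{\ell_\theta\ge0\}$ contained in the ball of radius $\theta$ about $x$. By semialgebraic choice [4, Chapter 6], we may take the coefficients of $\ell_\theta$ to be semialgebraic functions of $\theta$. Let $W_\theta$ be the profile of $\ell_\theta$. The function
$$G(\theta,\tau)=2W_\theta(0)-W_\theta(\tau)-W_\theta(-\tau),\qquad 0<\theta,\tau<1,$$
is semialgebraic. For fixed $\tau$ and small $\theta$, the concave function $W_\theta$ is negative at $\pm\tau$ and nonnegative somewhere between. Hence $G(\theta,\tau)>0$.

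By Puiseux expansion [1], $G(\theta,\tau)\sim c(\tau)\theta^{\nu(\tau)}$ as $\theta\to0$, with $c(\tau)>0$. There is a nonzero polynomial $Q$ with $Q(\theta,\tau,G(\theta,\tau))=0$. For all but finitely many $\tau$, the polynomial $Q(\cdot,\tau,\cdot)$ is nonzero, and two of its monomials $\theta^iG^j$ must have the same order as $\theta\to0$. So $\nu$ takes only finitely many values. We can therefore fix $0<\sigma<\tau<1$ such that
$$G(\theta,\sigma)/G(\theta,\tau)\to c>0.$$

Subtract from $\ell_\theta$ the affine function of $t$ which agrees with $W_\theta$ at $\pm\tau$, and divide by $G(\theta,\tau)$. Call the result $\tilde\ell_\theta$. Its profile $\tilde W_\theta$ vanishes at $\pm\tau$ and equals $1/2$ at 0. By concavity it is nonpositive outside $[-\tau,\tau]$, and
$$\tfrac12(1-|\tau'|/\tau)\le\tilde W_\theta(\tau')\le1\qquad\text{for }|\tau'|\le\tau.$$
Hence $\tilde\ell_\theta$ converges to a limit function $\psi$ along some sequence $\theta\to0$.

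The maximum points of $\ell_\theta$ on $S$ tend to $x$, and each maximizes $\tilde\ell_\theta$ on its own level set of $t$. Thus $\psi(x)\ge1/2$, whereas $\psi\le0$ where $|t|>\tau$. So $\psi$ is nonconvex. By Proposition 2.2(c), its domain lies in an edge containing $x$, which must be $E$. By Lemma 5.1 the domain contains $[-\tau,\tau]$, and
$$2\psi(0)-\psi(\sigma)-\psi(-\sigma)=c>0.$$
Therefore $E$ is bent. ∎

**Corollary 5.1.** *The cone of continuous quasi-convex functions is proximinal for every convex body in $R^n$ if and only if $n\le3$. For continuous convex functions, this holds if and only if $n\le2$. In these dimensions there is always an optimal Lipschitzian selection operator, with constant 2.*

*Proof.* The sets $S_n=S$ and $S_{n-1}=\partial S$ are closed. So is $S_{n-2}$, because the relative interior of an $(n-1)$-dimensional face is open in $\partial S$. The positive assertions follow from Theorems 3.1 and 4.2.

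The body $A$ of (1.1) is semialgebraic and unstable, so Theorem 5.1 applies to it. For $j\ge1$, the $j$-skeleton of $A\times[0,1]^j$ is not closed. By Theorems 3.1 and 4.1, neither cone is proximinal on this body. ∎

The proof of Theorem 5.1 rests on having only finitely many exponents. When the exponent varies along the edge, the conclusion can fail.

**Theorem 5.2.** *The set*
$$S=\{(x,y,t):\ x^2+y^2+(t-4)^2\le10^{-2},\ \ y\ge x^2+|x|^t\}$$
*is an unstable convex body in $R^3$. Every continuous function on $S$ has a best approximation by continuous convex functions, but no selection operator for this problem is uniformly continuous on bounded sets.*

*Proof.* The function $\Phi(x,t)=x^2+|x|^t$ is of class $C^2$ for $|x|\le1/10$ and $|t-4|\le1/10$. For $x\ne0$ in this range,
$$\Phi_{xx}\ge2,\qquad\Phi_{tt}=|x|^t\log^2|x|,\qquad\Phi_{xt}^2\le t^2|x|^{t-2}\Phi_{tt}\le\Phi_{tt}.$$
Thus $\kappa=\Phi_{tt}-\Phi_{xt}^2/\Phi_{xx}$ satisfies
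$$\tfrac12|x|^t\log^2|x|\le\kappa\le|x|^t\log^2|x|.\tag{5.1}$$
So $\Phi$ is convex, and its Hessian is positive definite for $x\ne0$. It follows that $S$ is a convex body, and that every nondegenerate segment in $\partial S$ lies in the edge $E=\{x=y=0\}$. Hence $S_1=\partial S$ is closed. The set $S_0$ is $\partial S$ without the relative interior of $E$, and is not closed. By Theorems 4.1 and 4.2, it remains to show that $E$ is not bent.

Suppose that $\ell_k\to\psi$, where $\psi$ has its domain in $E$ and is not affine there. An upper semicontinuous concave function on an interval is continuous, so $\psi$ is not affine on the interior $I$ of its domain. After adding an affine function of $t$, we may assume that all maximum points of $\psi$ lie in $I$.

The maximum points of $\ell_k$ on $S$ accumulate only at those of $\psi$. For large $k$ the function $\ell_k$ is nonconstant, so its maximum points lie on the surface $y=\Phi(x,t)$ and inside the open ball. Therefore
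$$\ell_k=\beta_k(2\xi_kx-y)+(\text{an affine function of }t),$$
where $\beta_k>0$ and $2\xi_k$ is the value of $\Phi_x$ at a maximum point. In particular, $\xi_k\to0$.

Let $t$ range over a compact subinterval of $I$, and let $k$ be large. The maximum defining the profile $W_k(t)$ is attained where $y=\Phi(x,t)$ and $\Phi_x(x,t)=2\xi_k$. At this point $|\xi_k|/2\le|x|\le|\xi_k|$. If $\xi_k=0$, then $W_k$ is affine. Otherwise differentiation gives $-W_k''(t)=\beta_k\kappa(x,t)$. By (5.1), this lies between two fixed positive multiples of
$$\beta_k|\xi_k|^t\log^2|\xi_k|.\tag{5.2}$$

For $J=[t_1,t_2]\subset I$, put
$$\delta(W,J)=2W\big(\tfrac{t_1+t_2}2\big)-W(t_1)-W(t_2).$$
For $W$ of class $C^2$, this is the integral over $J$ of $-W''(t)\min\{t-t_1,\,t_2-t\}$. Given $J$, choose a nondegenerate compact interval $J'\subset I$ to its left, at a distance $\gamma>0$. By (5.2),
$$0\le\delta(W_k,J)\le c\,|\xi_k|^\gamma\,\delta(W_k,J'),$$
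with $c$ independent of $k$. By Lemma 5.1, $\delta(W_k,J')$ has a finite limit, and $\delta(W_k,J)\to\delta(\psi,J)$. Hence $\delta(\psi,J)=0$ for every $J$. So $\psi$ is affine on $I$, a contradiction. ∎
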